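\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\begin{document}
\title{Sharp Delay Bounds for Multi-Stage Fork-Join Networks with Many Servers and Light-Tailed Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel data processing is often organized in stages, where a job advances only when all of its tasks are finished. For $h$ independent fork-join stages with $k$ servers each, end-to-end delays are known to grow in $\mathcal{O}(h\ln k)$. In this work, we determine the constant of this law and the terms that follow it. We first derive a non-asymptotic bound that holds under the assumptions of the known bound and contains it as a special case. For large $k$, and under regularity conditions on the moment generating functions, it gives a delay of at most $(\ln k+\frac12\ln\ln k)/\gamma+\mathcal{O}(1)$ per stage, plus a term that is sublinear in $h$. Here, $\gamma$ is the decay rate of one server with periodic arrivals. We construct service processes that attain this growth. For independent and identically distributed service times that satisfy Cram\'er's condition, we prove matching upper and lower bounds which show that the delay per stage of a long network is $a+(\ln k+\ln\ln\ln k+\ln\kappa)/\gamma+o(1)$ as $k\to\infty$, where $a$ is the mean inter-arrival time and $\kappa$ is an explicit constant.
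\end{abstract}

\section{Introduction}
A fork-join system splits every job into $k$ tasks, queues them at $k$ parallel servers, and releases the job when its last task is done. In a multi-stage network, each job passes through $h$ such systems in series. The queues of a stage are coupled through their common input, and that input is shaped by the joins of all earlier stages. Hence, end-to-end delays cannot be obtained by adding single-stage results.

For one stage, exact solutions exist for two exponential servers~\cite{flatto,nelson}, and delays grow logarithmically with $k$~\cite{bms,rizk}. For independent and identically distributed (iid) light-tailed service times, Schol, Vlasiou, and Zwart~\cite{schol} identified the leading term $\ln k/\gamma$, where $\gamma$ solves the Cram\'er--Lundberg equation with \emph{deterministic} inter-arrival times. A Brownian model is treated in~\cite{meijer}.

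For tandems of single servers, i.e., $k=1$, the linear growth of delays with $h$ is studied in~\cite{bbm}, and non-asymptotic bounds based on moment generating functions (MGFs) are given in~\cite{fidlermgf}. More recent work tightens such bounds by applying a martingale at one of the servers~\cite{bouillard}, or derives polynomial-exponential tail bounds~\cite{ciucu}. These results do not address the growth with $k$.

The closest work is that of Fidler, Walker, and Jiang~\cite{fwj}. Their Th.~2 bounds the end-to-end sojourn time of $h$ independent stages by $\mathcal{O}(h\ln k)$ for $(\sigma,\rho)$-constrained arrivals and service. Without independence, $\mathcal{O}(h\ln(hk))$ is shown in~\cite{fj}. The coefficient of $h\ln k$ in~\cite{fwj} is the inverse decay rate of a queue with the actual, random arrivals, so that the variability of the arrivals is charged at every stage. To our knowledge, neither the correct coefficient for networks of arbitrary length nor any further term has been determined.

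We improve this theorem in three steps. First, we derive a bound that needs no further assumption, is never weaker, and charges the variability of the arrivals only once (Th.~\ref{th:bound}). Second, under regularity conditions on the MGFs and for large $k$, we show that this bound grows by at most
\begin{equation*}
\frac{\ln k+\frac12\ln\ln k}{\gamma}+\mathcal{O}(1)
\end{equation*}
per stage (Cor.~\ref{cor:general}). Neither of the two terms can be reduced for the class of $(\sigma,\rho)$-constrained servers (Th.~\ref{th:worst}). Third, for iid service times under Cram\'er's condition, we prove that each additional stage costs, on average,
\begin{equation*}
a+\frac{\ln k+\ln\ln\ln k+\ln\kappa}{\gamma}+o(1)
\end{equation*}
as $k\to\infty$. The upper and lower bounds hold uniformly in $h$, up to a remainder that is bounded for periodic arrivals (Th.~\ref{th:iid}) and sublinear in $h$ for a class of arrivals that includes renewal processes with finite variance (Cor.~\ref{cor:iid}).

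The triple logarithm is related to the solvable front model of Brunet and Derrida~\cite{bd,cqr}, where $N$ particles with Gumbel jumps move at speed $\ln N+\ln\ln N+o(1)$. In a fork-join network, the counterpart of the term $\ln\ln N$ arises with $N\approx\sqrt{\ln k}$. From that work we take the idea of following an exponential functional of the front. Our upper bound uses fractional moments and coarse graining, as developed for directed polymers~\cite{cv,lacoin}. The constant $\kappa$ involves a constant of Pickands type~\cite{pickands}, which we evaluate by a change of measure in the spirit of~\cite{sy}.

The paper proceeds as follows. Sec.~\ref{sec:model} states the model and derives the general bound. Sec.~\ref{sec:growth} determines its growth and shows that it is attained. Sec.~\ref{sec:iid} treats iid service times, and Sec.~\ref{sec:conclusions} concludes. The two long proofs are in the appendix.

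\section{Multi-Stage Fork-Join Networks}
\label{sec:model}
\subsection{Notation and Queueing Model}
We use the model of~\cite{fwj}. Job $n\ge1$ arrives at time $A(n)$, and $A(m,n)=A(n)-A(m)$. Its task at server $i\in[1,k]$ of stage $j\in[1,h]$ has service time $Q_i^j(n)\ge0$. All servers are initially empty, lossless, work-conserving, and first-in first-out. By~\cite[Lem.~2 and~5]{fwj}, the end-to-end sojourn time of job $n$ is
\begin{equation}
T(n)=\max_{m\in[1,n]}\{S^{\mathrm{net}}(m,n)-A(m,n)\},
\label{eq:T}
\end{equation}
where
\begin{equation}
S^{\mathrm{net}}(m,n)=\max_{m=\nu^0\le\nu^1\le\dots\le\nu^h=n}\ \sum_{j=1}^hS^j(\nu^{j-1},\nu^j),
\qquad
S^j(m,n)=\max_{i\in[1,k]}\sum_{\nu=m}^nQ_i^j(\nu).
\label{eq:S}
\end{equation}
We write $T_r(n)$ for the sojourn time with the same service times and periodic arrivals $A(m,n)=r(n-m)$. Throughout, the stages are independent of each other and of the arrivals. The servers within a stage may be dependent unless stated otherwise. Arrivals and service are described by the MGF constraints of~\cite{chang,fwj}.

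\begin{definition}
\label{def:sr}
The network is $(\sigma,\rho)$-constrained if for all $n\ge m\ge1$, $\theta>0$, $i$, and $j$
\begin{equation*}
\E\bigl[e^{-\theta A(m,n)}\bigr]\le e^{-\theta(\rho_A(-\theta)(n-m)-\sigma_A(-\theta))},
\qquad
\E\bigl[e^{\theta\sum_{\nu=m}^nQ_i^j(\nu)}\bigr]\le e^{\theta(\rho_Q(\theta)(n-m+1)+\sigma_Q(\theta))},
\end{equation*}
where $\rho_Q(\theta)=\infty$ is permitted.
\end{definition}

For such networks and $\rho_Q(\theta)<\rho_A(-\theta)$, the result of~\cite[Th.~2]{fwj} is
\begin{equation}
\Pb[T(n)>\tau]\le e^{\theta\sigma_A(-\theta)}
\left(\frac{k\,e^{\theta(\sigma_Q(\theta)+\rho_Q(\theta))}}{1-e^{-\theta(\rho_A(-\theta)-\rho_Q(\theta))}}\right)^{h}e^{-\theta\tau}.
\label{eq:old}
\end{equation}

\subsection{Statistical Performance Bounds}
In~\eqref{eq:old}, one parameter $\theta$ is used for the arrivals, for the concatenation of the stages, and for the joins. We use three parameters $\beta\le\theta\le\eta$ instead, and let $\eta$ depend on the number $u$ of jobs that a stage contributes to~\eqref{eq:S}. For $\theta,r>0$ define
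\begin{equation*}
w(\theta,u)=\inf_{\eta\ge\theta}\Bigl\{\sigma_Q(\eta)+u\rho_Q(\eta)+\frac{\ln k}{\eta}\Bigr\},
\qquad
K(\theta,r)=\sum_{u=1}^{\infty}e^{\theta(w(\theta,u)-r(u-1))}.
\end{equation*}

\begin{theorem}[Multi-stage fork-join network]
\label{th:bound}
Consider a network as in Def.~\ref{def:sr}. For all $h,k,n\ge1$ it holds that $\E[e^{\theta T_r(n)}]\le K(\theta,r)^h$. For $0<\beta<\theta$ and $r<\rho_A(-\beta)$, the sojourn time satisfies
\begin{equation*}
\Pb[T(n)>\tau]\le\alpha\,K(\theta,r)^{h\beta/\theta}e^{-\beta\tau},
\qquad
\alpha=\frac{e^{\beta\sigma_A(-\beta)}}{\bigl(1-e^{-\beta(\rho_A(-\beta)-r)/q}\bigr)^{q}},
\end{equation*}
where $q=1-\beta/\theta$. For $\beta=\theta$ and $r\le\rho_A(-\theta)$, the same bound holds with $\alpha=e^{\theta\sigma_A(-\theta)}$.
\end{theorem}
\begin{proof}
For $\eta\ge\theta$, Jensen's inequality gives $\E[e^{\theta S^j}]\le\E[e^{\eta S^j}]^{\theta/\eta}$. We bound the maximum over the $k$ servers by the sum and optimize $\eta$ to find
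\begin{equation}
\E\bigl[e^{\theta S^j(m,m+u-1)}\bigr]\le e^{\theta w(\theta,u)}.
\label{eq:stage}
\end{equation}
Let $v_t=\E[e^{\theta(S^{\mathrm{net}}(n-t,n)-rt)}]$ for $t\in[0,n-1]$. The intervals in~\eqref{eq:S} have lengths $u_1,\dots,u_h\ge1$ with $\sum_j(u_j-1)=t$. Summing over these lengths and using the independence of the stages yields $\sum_tv_t\le K(\theta,r)^h$, which implies the first claim. By~\eqref{eq:T} and Jensen's inequality,
\begin{equation*}
\E\bigl[e^{\beta T(n)}\bigr]\le e^{\beta\sigma_A(-\beta)}\sum_{t=0}^{n-1}v_t^{1-q}e^{-\beta(\rho_A(-\beta)-r)t}\le\alpha\,K(\theta,r)^{h(1-q)},
\end{equation*}
where the last step is H\"older's inequality if $q>0$ and is immediate if $q=0$. Chernoff's bound completes the proof.
\end{proof}

The choice $\beta=\theta=\eta$ and $r=\rho_A(-\theta)$ gives~\eqref{eq:old}, so Th.~\ref{th:bound} is never weaker.

\paragraph*{M$\mid$M tasks}
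Consider exponential inter-arrival and service times with parameters $\lambda=0.5$ and $\mu=1$, and let $h=64$, $k=16$. This is the largest network evaluated in~\cite{fwj}. For a violation probability of $10^{-6}$, the best sojourn time bound from~\eqref{eq:old} is about $954$. Th.~\ref{th:bound} gives $743$ already for $\beta=0.175$, $\theta=\eta=0.59$, and $r=1.7$.

\section{Growth of Delays for General Service}
\label{sec:growth}
In this section, we evaluate Th.~\ref{th:bound} for large $k$. We use two regularity conditions, whose parameters do not depend on $h$ or $k$.
\begin{itemize}
\item[(A)] $\E[A(m,n)]=a(n-m)$ with $a>0$, and there is $c_A\ge0$ such that $\rho_A(-\beta)\ge a-c_A\beta$ and $\beta\sigma_A(-\beta)\le c_A$ for all small $\beta>0$.
\item[(S)] There is $\gamma>0$ with $\rho_Q(\gamma)=a$. Near $\gamma$, $\sigma_Q$ is bounded and $\rho_Q$ is twice continuously differentiable, and $d=\gamma^2\rho_Q'(\gamma)>0$.
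\end{itemize}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, (A) holds for iid inter-arrival times with mean $a$ and finite variance. We abbreviate
\begin{equation*}
L=\ln k,\qquad\ell=\ln\ln k,\qquad\Delta(\varepsilon)=\sqrt{hL\ln(hL/\varepsilon)}+\ln(hL/\varepsilon).
\end{equation*}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on the arrival and service parameters, and never on $h$, $k$, $n$, or $\varepsilon$. ``Large $k$'' means $k\ge k_0$ for a constant $k_0$ of the same kind.

\subsection{Upper Bound}
The first lemma shows that a stage contributes most to~\eqref{eq:T} if its interval has length $u^*=L/d$, up to deviations of order $\sqrt L$.

\begin{lemma}[Critical interval length]
\label{lem:window}
Assume (S). For large $k$, $\gamma/2\le\theta\le\gamma-L^{-1/2}$, and $u\ge1$,
\begin{equation*}
w(\theta,u)-ua\le\frac L\gamma+C-\frac{c\,|u-u^*|}{\sqrt L}.
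\end{equation*}
\end{lemma}
\begin{proof}
Take $\eta=\gamma+z$ with $z=\pm L^{-1/2}$ and $z(u-u^*)\le0$. By Taylor's formula,
\begin{equation*}
u(\rho_Q(\eta)-a)+\frac L\eta\le\frac L\gamma+\frac{zd(u-u^*)}{\gamma^2}+C\,\frac{u+L}{L}.
\end{equation*}
The last term is at most $C+C|u-u^*|/L$, and $\sigma_Q(\eta)\le C$. The claim follows for large $k$.
\end{proof}

The second lemma reduces general arrivals to periodic arrivals of the same rate. Its first part is a classical convexity argument.

\begin{lemma}[Effect of the arrivals]
\label{lem:arrivals}
Assume (A) and (S). For $k\ge3$, $h,n\ge1$, and $\varepsilon\in(0,1/2]$,
\begin{equation*}
\E[T(n)]\ge\E[T_a(n)]\qquad\text{and}\qquad\Pb[T(n)>T_a(n)+C\Delta(\varepsilon)]\le\varepsilon.
\end{equation*}
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality for~\eqref{eq:T}, conditional on the service times.

For the second, fix $\theta_0$ slightly below $\gamma$. Fix $\delta_0\in(0,a)$ so small that $\rho_Q(\theta_0)<a-\delta_0$ and that (A) applies to all $\beta\le\delta_0$. Let $y=\ln(hL/\varepsilon)\ge\ln2$ and $\delta=\delta_0\min\{1,\sqrt{y/(hL)}\}$. As $T_r(n)$ is non-negative and convex in $r$,
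\begin{equation*}
T(n)\le T_{a-\delta}(n)+V\le T_a(n)+\frac{\delta}{\delta_0}T_{a-\delta_0}(n)+V,
\end{equation*}
where $V=\max_{m\in[1,n]}\{(a-\delta)(n-m)-A(m,n)\}$. Since $K(\theta_0,a-\delta_0)\le Ck$, Th.~\ref{th:bound} gives $T_{a-\delta_0}(n)\le C(hL+y)$ with probability at least $1-\varepsilon/2$. For $\beta=\delta/(1+c_A)$, (A) gives
$\E[e^{\beta V}]\le e^{c_A}/(1-e^{-\beta^2})\le ChL$.
Hence $V\le Cy/\delta$ with probability at least $1-\varepsilon/2$. Both $\delta(hL+y)$ and $y/\delta$ are at most $C\Delta(\varepsilon)$.
\end{proof}

\begin{corollary}[General service]
\label{cor:general}
Consider a network as in Def.~\ref{def:sr} that satisfies (A) and (S). For large $k$, all $h,n\ge1$, and $\varepsilon\in(0,1/2]$, it holds that $\Pb[T(n)>\tau]\le\varepsilon$ for
\begin{equation*}
\tau=\frac h\gamma\Bigl(\ln k+\frac12\ln\ln k+C\Bigr)+C\Delta(\varepsilon).
\end{equation*}
\end{corollary}
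\begin{proof}
Let $\theta=\gamma-L^{-1/2}$. By Lem.~\ref{lem:window}, $K(\theta,a)\le C\sqrt L\,e^{\theta L/\gamma}$, so that $\ln K(\theta,a)/\theta\le(L+\ell/2+C)/\gamma$. By Th.~\ref{th:bound}, $T_a(n)\le(h\ln K(\theta,a)+\ln(2/\varepsilon))/\theta$ with probability at least $1-\varepsilon/2$. Now apply Lem.~\ref{lem:arrivals} with $\varepsilon/2$.
\end{proof}

The part of the bound that is linear in $h$ depends on the arrivals only through their rate.

\subsection{Worst-Case Service}
Next, we show that both terms in Cor.~\ref{cor:general} are needed. We take $\rho_Q$ from a service time distribution that satisfies Cram\'er's condition:
\begin{itemize}
\item[(Q)] $Q\ge0$, $\E[Q]<a$, $\E[e^{\gamma(Q-a)}]=1$ for some $\gamma>0$, and $\E[e^{\theta Q}]<\infty$ for some $\theta>\gamma$.
\end{itemize}
Let $\tilde Q$ have the tilted distribution $\Pb[\tilde Q\in\mathrm dx]=e^{\gamma(x-a)}\Pb[Q\in\mathrm dx]$. The function $\rho_Q(\theta)=\ln\E[e^{\theta Q}]/\theta$ satisfies (S) with
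\begin{equation}
d=\gamma\bigl(\E[\tilde Q]-a\bigr)>0.
\label{eq:d}
\end{equation}

\begin{theorem}[Worst-case service]
\label{th:worst}
Let $\rho_Q(\theta)=\ln\E[e^{\theta Q}]/\theta$ for any $Q$ that satisfies (Q). There is a continuous function $\sigma_Q$ on $(0,\infty)$, not depending on $h$ or $k$, with the following property. For large $k$ and all $h\ge1$, there is a network of independent, stationary, $(\sigma_Q,\rho_Q)$-constrained servers such that, for all arrivals that satisfy (A) and all $n>2hk$,
\begin{equation*}
\E[T(n)]\ge\frac h\gamma\Bigl(\ln k+\frac12\ln\ln k\Bigr).
\end{equation*}
\end{theorem}
The proof is in the appendix. The service processes depend on $k$. They consist of rare bursts of long tasks, with about $\sqrt L$ different burst lengths close to $u^*$.

\section{Networks with IID Service Times}
\label{sec:iid}
For iid service times, the delay is smaller than the worst case, and we can identify its growth per stage up to a vanishing error. Let $W_u$, $u\ge1$, be a random walk whose steps are distributed as $Q-\tilde Q$, with $Q$ and $\tilde Q$ independent. It has negative drift. With $d$ from~\eqref{eq:d}, define the positive constants
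\begin{equation}
H=\Pb[W_u<0\ \text{for all }u\ge1]\;\Pb[W_u\le0\ \text{for all }u\ge1],
\qquad\kappa=\frac{H}{2d}.
\label{eq:kappa}
\end{equation}
Further, let $\delta_k=(\ln\ln k)^{-1/3}$ and
\begin{equation*}
\tau_{h,k}=ha+\frac{h\ln k+(h-1)(\ln\ln\ln k+\ln\kappa)}{\gamma}.
\end{equation*}

\begin{theorem}[IID service times]
\label{th:iid}
Consider a network where all $Q_i^j(n)$ are iid and satisfy (Q). For large $k$ and all $h\ge1$, the following holds.

i) For all $n\ge1$ and $x\ge0$,
\begin{equation*}
\Pb\bigl[T_a(n)>\tau_{h,k}+C(1+h\delta_k)+x\bigr]\le e^{-(1-\delta_k)\gamma x}.
\end{equation*}

ii) Conversely,
\begin{equation*}
\lim_{n\to\infty}\E[T_a(n)]\ge\tau_{h,k}-C(1+h\delta_k).
\end{equation*}
Part i) remains true if the servers of a stage are dependent, provided that each server has iid service times.
\end{theorem}
The proof is in the appendix. Informally, a stage multiplies $e^{\gamma(T_a-ha)}$ by a sum of contributions from its servers. On a logarithmic scale, every unit range of sizes adds $kH/d$ to the mean of this sum. Sizes above $k$ rarely occur. Sizes below $k/\sqrt L$ are so frequent in the window of Lem.~\ref{lem:window} that they hide each other at the join. The remaining range has length $\ell/2$, which gives the factor $k\kappa\ell$.

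\begin{corollary}[Random arrivals]
\label{cor:iid}
Consider the network of Th.~\ref{th:iid} with arrivals that satisfy (A). For large $k$, $h\ge1$, $\varepsilon\in(0,1/2]$, and all sufficiently large $n$, both the mean and the $(1-\varepsilon)$-quantile of $T(n)$ differ from $\tau_{h,k}$ by at most $C(h\delta_k+\Delta(\varepsilon))$.
\end{corollary}
\begin{proof}
Th.~\ref{th:iid}~i) and Lem.~\ref{lem:arrivals} bound the quantile from above. Integrating this bound over $\varepsilon$ gives $\E[(T(n)-\tau_{h,k})^+]\le CD$, where $D=h\delta_k+\Delta(1/2)\ge\ln2$. Th.~\ref{th:iid}~ii) and Lem.~\ref{lem:arrivals} give $\E[T(n)]\ge\tau_{h,k}-CD$ for large $n$. Hence $\E|T(n)-\tau_{h,k}|\le CD$. This proves the claim for the mean, and Markov's inequality bounds the quantile from below.
\end{proof}

For fixed $\varepsilon$, the mean and the quantile are thus asymptotic to $h\ln k/\gamma$ as $k\to\infty$, uniformly in $h$. If in addition $h/(\ln k\ln\ln k)\to\infty$, then $\Delta(\varepsilon)=o(h)$ and both equal
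\begin{equation*}
h\left(a+\frac{\ln k+\ln\ln\ln k+\ln\kappa}{\gamma}+o(1)\right).
\end{equation*}
As $\delta_k$ decays very slowly, this expansion is not meant for numerical use at moderate $k$. Th.~\ref{th:bound} serves that purpose.

\paragraph*{M$\mid$M tasks}
For exponential inter-arrival and service times with parameters $\lambda<\mu$, $\gamma$ is the positive root of $1-\gamma/\mu=e^{-\gamma/\lambda}$, and $\tilde Q$ is exponential with parameter $\mu-\gamma$. Both probabilities in~\eqref{eq:kappa} equal $\gamma/\mu$, the probability of not waiting in an M$\mid$M$\mid$1 queue with arrival rate $\mu-\gamma$ and service rate $\mu$. It follows that
\begin{equation*}
\kappa=\frac{\gamma}{2\mu^2}\left(\frac1{\mu-\gamma}-\frac1\lambda\right)^{-1}.
\end{equation*}
For $\lambda=0.5$ and $\mu=1$ we have $\gamma\approx0.797$ and $\kappa\approx0.136$. The true coefficient of $h\ln k$ is $1/\gamma\approx1.255$, whereas~\eqref{eq:old} cannot give less than $1/(\mu-\lambda)=2$. The ratio of the two coefficients tends to two as the utilization tends to one.

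\section{Conclusions}
\label{sec:conclusions}
We strengthened the $\mathcal{O}(h\ln k)$ delay bound for networks of independent fork-join stages under unchanged assumptions. For large $k$ and under (A) and (S), the delay per stage is at most $\ln k/\gamma$ to first order, where $\gamma$ depends on the arrivals only through their rate. The second term reflects the dependence between successive service times. It is $\frac12\ln\ln k/\gamma$ in the worst case and $\ln\ln\ln k/\gamma$ in the iid case, for which we also obtained the constant term. Our error bounds are for a fixed utilization. We did not treat heavy tails, dependent stages, or single-queue stages.

\section*{Appendix: Proofs}
\subsection{Proof of Th.~\ref{th:worst}}
\paragraph*{Construction}
Let $N=\lceil\sqrt L\rceil$ and $y=\ln(kN)$. For $v\in[0,N-1]$, let $u_v=\lceil y/d\rceil+v$ and $x_v=a+y/(\gamma u_v)$. Consider the sequence of period $kN$ that equals $x_v$ on the positions $[vk,vk+u_v)$, called burst $v$, and zero elsewhere. The service times of each server, read in the order of decreasing job index, are this sequence with an independent uniform cyclic shift. They are stationary.

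\paragraph*{Service constraint}
Let $I(x)=\sup_{\theta>0}\theta(x-\rho_Q(\theta))$. This function is smooth near $x^*=\E[\tilde Q]=a+d/\gamma$, with $I(x^*)=d$ and $I'(x^*)=\gamma$. Thus $I(x)=\gamma(x-a)+\mathcal{O}((x-x^*)^2)$. Since $x_v-x^*=\mathcal{O}(L^{-1/2})$ and $u_v=\mathcal{O}(L)$, we have for large $k$ that
\begin{equation*}
u_vI(x_v)\le y+C\qquad\text{and}\qquad I(x_v)\ge d/2.
\end{equation*}

Fix $\theta>0$ with $\rho_Q(\theta)<\infty$, and let $S$ be the total service time of one server in a given interval of $u$ jobs. If $u>k/2$, the interval meets at most $5u/k$ bursts, each of total size at most $CL$. For large $k$, this gives $S\le u\E[Q]\le u\rho_Q(\theta)$.

If $u\le k/2$, the interval meets at most one burst. Suppose that it shares $o\ge1$ jobs with burst $v$. Let $e_1,e_2\in\mathbb Z$ be the offsets between the first positions and between the last positions of the burst and the interval. Then $|e_1|+|e_2|=(u_v-o)+(u-o)$. With $c_\theta=\min\{d/2,\theta\E[Q]\}>0$, the definition of $I$ gives
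\begin{equation*}
\theta(S-u\rho_Q(\theta))\le oI(x_v)-(u-o)\theta\rho_Q(\theta)\le y+C-c_\theta(|e_1|+|e_2|).
\end{equation*}
A pair $(e_1,e_2)$ determines $v$ and the shift, so its probability is at most $1/(kN)=e^{-y}$. Including the case that no burst is met, we obtain
\begin{equation*}
\E\bigl[e^{\theta(S-u\rho_Q(\theta))}\bigr]\le1+e^C\Bigl(\sum_{\nu\in\mathbb Z}e^{-c_\theta|\nu|}\Bigr)^2.
\end{equation*}
We define $e^{\theta\sigma_Q(\theta)}$ to be the right-hand side, which does not depend on $k$.

\paragraph*{Delay}
We select the indices in~\eqref{eq:S} backwards from $\nu^h=n$. Given $\nu^j$, let $G\ge0$ be the distance from $\nu^j$ down to the nearest start of a burst at stage $j$, say burst $v$. Let $\nu^{j-1}$ be the other end of this burst. Then $\nu^j-\nu^{j-1}=G+u_v-1<2k$ and
\begin{equation*}
S^j(\nu^{j-1},\nu^j)-a(\nu^j-\nu^{j-1})\ge y/\gamma+a(1-G).
\end{equation*}
As $\nu^j$ is independent of stage $j$, $G$ is the minimum of $k$ independent uniform variables on $\{0,\dots,k-1\}$. Thus $\E[G]=\sum_{\nu=1}^k(1-\nu/k)^k\le1/(e-1)<1$. Summing over the stages gives $\E[T_a(n)]\ge hy/\gamma$, and Lem.~\ref{lem:arrivals} completes the proof.\hfill$\square$

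\subsection{Proof of Th.~\ref{th:iid}}
\paragraph*{Recursion over the stages}
We number the jobs backwards from $n$ by $t=0,1,\dots$, number the stages backwards as well, and extend the iid service times to all $t\ge0$. For a generic server, let
\begin{equation*}
X(t)=\gamma(Q(t)-a),\qquad R(s,t)=\sum_{\nu=s}^tX(\nu),\qquad\Lambda(p)=\ln\E[e^{pX}],
\end{equation*}
where empty sums are zero. Then $X\ge-\gamma a$, $\Lambda<0$ on $(0,1)$, $\Lambda(1)=0$, and $\Lambda'(1)=d$. We fix $\eta>0$ with $\Lambda(1+\eta)<\infty$ and put $\zeta=e^{\Lambda(1/2)}<1$. A tilted step $\tilde X=\gamma(\tilde Q-a)$ has mean $d$ and finite moments of all orders, and $\E[e^{-\tilde X/2}]=\zeta$. Under $\Pb_s$, the steps $X(t)$ with $t\ge s$ are tilted and the others are unchanged. Thus, $\Pb_s$ has density $e^{R(s,t)}$ with respect to $\Pb$ on events that are determined by time $t\ge s$.

For a function $f\ge0$ on $\{0,1,\dots\}$ define
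\begin{equation*}
F(t)=\max_{s\le t}f(s)e^{R(s,t)},\qquad\cT f=\max_{i\in[1,k]}F_i,
\end{equation*}
where $F_i$ is formed with the steps of server $i$. Let $f_0=\one_{\{0\}}$ and $f_j=\cT f_{j-1}$, using the servers of stage $j$. By~\eqref{eq:T} and~\eqref{eq:S}, $\gamma T_a(n)$ is distributed as $\gamma ha+\ln\max_{t<n}f_h(t)$. This quantity is non-negative and increases with $n$ to
\begin{equation}
\gamma T_\infty=\gamma ha+\ln\sup_tf_h(t).
\label{eq:Tinf}
\end{equation}
We measure the size of $f$ by its mean effect on a fresh server,
\begin{equation*}
\Phi(f)=\sup_t\E[F(t)].
\end{equation*}
If $f$ is random, this expectation is taken only over the fresh server. The mean $\E[F(t)]$ is non-decreasing in $t$, and it is constant from the last point of the support of $f$ on. The functional $\Phi$ is monotone, homogeneous, countably subadditive, invariant under shifts of the support, and continuous under increasing limits. Also, $\sup f\le\Phi(f)\le\sum_sf(s)$.

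After three preparatory lemmas, we show in Lem.~\ref{lem:up} and~\ref{lem:low} that a stage multiplies $\Phi$ by about $k\kappa\ell$. No constant below depends on $f$.

\begin{lemma}[Random walk estimates]
\label{lem:walk}
Let $R_u$ and $\tilde R_u$ be the sums of the first $u\ge1$ iid steps of type $X$ and $\tilde X$, respectively.

i) $\Pb[\sup_uR_u>x]\le e^{-x}$ for all $x$.

ii) At the first passage of $\tilde R$ above $x\ge0$, the overshoot has mean at most $C$. The passage time has mean at most $x/d+C$.

iii) $\Pb[R_u>x]\le Ce^{-x}/\sqrt x$ for all $u\ge1$ and $x\ge1$.

iv) For $x\ge0$ and $\omega\ge1$, the number $N$ of indices $u$ with $x<\tilde R_u\le x+\omega$ satisfies $\E[(\omega/d-N)^+]\le C\sqrt\omega$.
\end{lemma}
\begin{proof}
Part i) is Kingman's martingale bound~\cite{kingman}. Lorden's inequality~\cite{lorden} bounds the mean overshoot by $\E[(\tilde X^+)^2]/d$ for every level $x\ge0$, and Wald's identity gives the rest of ii).

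In iii), if $u\le\eta x/(2\Lambda(1+\eta))$, Chernoff's bound gives $e^{-(1+\eta/2)x}$. Otherwise, we write $\Pb[R_u>x]=\E[e^{-\tilde R_u};\tilde R_u>x]$. By the Berry--Esseen theorem, $\tilde R_u$ lies in any given unit interval with probability at most $C/\sqrt u\le C/\sqrt x$. Summing over the unit intervals above $x$ proves iii).

In iv), let $\nu$ be the first passage time above $x$, let $O>0$ be the overshoot, and let $D=\max_{0\le u\le\omega/d}|\tilde R_{\nu+u}-\tilde R_\nu-ud|$. By Doob's $L^2$ inequality, $\E[D]\le C\sqrt\omega$. Every index $\nu+u$ with $D\le ud\le\omega-O-D$ is counted by $N$. Hence $N\ge(\omega-O-2D)/d-1$.
\end{proof}

\begin{lemma}[Properties of $\Phi$]
\label{lem:phi}
There are constants $c_0,C_1>0$ such that the following holds.

i) $\Phi(f)\ge c_0\sum_sf(s)$.

ii) For finitely many finite intervals $I$ with mutual distances greater than $2g$, it holds that $\Phi(f)\ge(1-C\zeta^g)\sum_I\Phi(f\one_I)$.

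iii) For an integer $B\ge1$, the random variable $\chi=\Phi(e^{R(1,\cdot)}\one_{[0,B)})$ satisfies
\begin{equation*}
HB-1\le\E[\min\{\chi,e^{C_1B}\}]\le\E[\chi]\le HB+C.
\end{equation*}
\end{lemma}
\begin{proof}
For i) and ii), we may assume that $f$ is supported on some $[0,n]$. Let $\hat s$ be the smallest maximizer of $R(s,n)$ over $s\in[0,n]$. Then $\hat s=s$ if and only if $R(s',s-1)<0$ for all $s'<s$ and $R(s,t)\ge0$ for all $s\le t<n$. Hence
\begin{equation*}
\Pb_s[\hat s=s]\ge c_0:=\Pb[R_u<0\ \text{for all }u]\;\Pb[\tilde R_u\ge0\ \text{for all }u]>0.
\end{equation*}
Part i) follows from $\Phi(f)\ge\E[f(\hat s)e^{R(\hat s,n)}]=\sum_sf(s)\Pb_s[\hat s=s]$.

Next, $\Pb_s[\hat s=s']\le\E_s[e^{(R(s',n)-R(s,n))/2}]=\zeta^{|s-s'|}$. The events $\{\operatorname{dist}(\hat s,I)\le g\}$ are disjoint, so that
\begin{equation*}
\Phi(f)\ge\sum_I\E\Bigl[\max_{s\in I}f(s)e^{R(s,n)};\operatorname{dist}(\hat s,I)\le g\Bigr]
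\ge\sum_I\Bigl(\Phi(f\one_I)-\sum_{s\in I}f(s)\Pb_s[|\hat s-s|>g]\Bigr).
\end{equation*}
The last probability is at most $C\zeta^g$. Applying i) to $f\one_I$ proves ii).

For iii), let $R'$ be an independent copy of $R$ and put $G(t)=R(1,t)+R'(t,B-1)$. Then $\E[\chi]=\E[\max_{0\le t<B}e^{G(t)}]$. We split this expectation according to the smallest maximizer $t$ and use $e^{G(t)}$ as a density. This tilts exactly the steps that occur in $G(t)$. Under the new measure, $G(t-u)-G(t)$ and $G(t+u)-G(t)$ are independent random walks in $u$, each distributed as $\gamma W_u$. Consequently,
\begin{equation*}
\E[\chi]=\sum_{t=0}^{B-1}\Pb[W_u<0\ \text{for }1\le u\le t]\;\Pb[W_u\le0\ \text{for }1\le u\le B-1-t].
\end{equation*}
Since $\Pb[W_u\ge0]\le\E[e^{\gamma W_u/2}]=\zeta^{2u}$, the $t$th term lies between $H$ and $H+C\zeta^{2t}+C\zeta^{2(B-1-t)}$. Thus $HB\le\E[\chi]\le HB+C$. Finally, $\chi\le\sum_{t<B}e^{R(1,t)}$ gives $\E[\chi^{1+\eta}]\le e^{CB}$. Hence $\E[\chi;\chi>e^{C_1B}]\le1$ for $C_1=C/\eta$.
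\end{proof}

In particular, $\Phi(f)=1$ implies $f\le1$ and $1\le\sum_sf(s)\le1/c_0$. With Lem.~\ref{lem:walk}~i) and the union bound, it also implies
\begin{equation}
\Pb[\sup F>z]\le\frac1{c_0z}\qquad\text{for }z>0.
\label{eq:supF}
\end{equation}

\begin{lemma}[Maximum after one stage]
\label{lem:max}
If $\Phi(f)=1$ and the servers are independent, then $\Pb[\sup\cT f\le z]\le e^{-ck/z}$ for $z\ge1$.
\end{lemma}
\begin{proof}
It suffices to show that $\Pb[\sup F>z]\ge c/z$. For $s$ with $f(s)>0$, let $t_s$ be the first $t\ge s$ with $f(s)e^{R(s,t)}>z$. Let $\mathcal E_s$ be the event that $t_s<\infty$, that $R(s',s-1)<0$ for all $s'<s$, and that $R(s,t)\ge0$ for $s\le t\le t_s$. We have $\Pb_s[\mathcal E_s]\ge c_0$. By Lem.~\ref{lem:walk}~ii), the overshoot at $t_s$ exceeds a suitable constant with $\Pb_s$-probability at most $c_0/2$. Hence
\begin{equation*}
\Pb[\mathcal E_s]=\E_s\bigl[e^{-R(s,t_s)};\mathcal E_s\bigr]\ge cf(s)/z.
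\end{equation*}
If $\mathcal E_s$ and $\mathcal E_{s'}$ both occur for $s<s'$, then $R(s,s'-1)<0$ and therefore $t_s<s'$. The event $\mathcal E_s\cap\{t_s<s'\}$ is independent of $\{t_{s'}<\infty\}$, so Lem.~\ref{lem:walk}~i) gives $\Pb[\mathcal E_s\cap\mathcal E_{s'}]\le\Pb[\mathcal E_s]f(s')/z$. The number $N$ of events $\mathcal E_s$ that occur thus satisfies $\E[N]\ge c/z$ and $\E[N^2]\le(1+2/c_0)\E[N]$. The claim follows from $\Pb[N\ge1]\ge\E[N]^2/\E[N^2]$.
\end{proof}

\paragraph*{Upper bound for one stage}
From now on $k$ is large, and
\begin{equation*}
p=1-\delta_k,\qquad B=\lceil\ell^{2/3}\rceil,\qquad b=\lceil\sqrt L\,\ell^2\rceil.
\end{equation*}
We divide time into the frames $[vb,(v+1)b)$, $v\ge0$, and define $\Psi(f)=\sum_J\Phi(f\one_J)^p$, where the sum is over all frames $J$. The functional $\Psi$ is monotone and countably subadditive, and $\Phi(f)^p\le\Psi(f)\le\sum_tf(t)^p$.

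\begin{lemma}[Growth of $\Psi$]
\label{lem:up}
For all $f$ and any dependence between the servers of the stage,
\begin{equation*}
\E[\Psi(\cT f)]\le\bigl(k\kappa\ell(1+C\delta_k)\bigr)^p\,\Psi(f).
\end{equation*}
\end{lemma}
\begin{proof}
Since $\cT f\le\sum_J\cT(f\one_J)$, we may assume by subadditivity, shifting, and scaling that $f$ is supported on $[0,b)$ and that $\Phi(f)=1$. Call a frame near if it meets $[u^*-2b,u^*+2b]$. There are at most five near frames. The first of them starts at a time $t_0\ge b$, because $b=o(u^*)$.

\emph{Times outside the near frames.} For such $t$ and $s<b$, the length $u=t-s+1$ satisfies $|u-u^*|>b$. We use $f\le1$, \eqref{eq:stage}, and Lem.~\ref{lem:window} with $\theta=p\gamma$. The contribution of these times to $\E[\Psi(\cT f)]$ is then at most
\begin{equation}
b\sum_{u:\,|u-u^*|>b}Ck^pe^{-c|u-u^*|/\sqrt L}\le Ck^pL\ell^2e^{-c\ell^2}\le k^p.
\label{eq:far}
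\end{equation}

\emph{Splitting by size.} For $t\ge t_0$, $F(t)=F(t_0)e^{R(t_0+1,t)}$ is a positive martingale with mean one. Let $t^-$ and $t^+$ be the first times $t\ge t_0$ with $F(t)>k/b$ and $F(t)>k$, respectively. On the near frames,
\begin{equation}
\cT f\le\frac kb+\sum_{i=1}^kF_i\one_{[t_i^-,t_i^+)}+\sum_{i=1}^kF_i\one_{[t_i^+,\infty)}.
\label{eq:split}
\end{equation}

\emph{Large values.} By optional stopping, $\E[F(t^+)^p;t^+<\infty]\le k^{p-1}$. Using the strong Markov property and $\Lambda'(1)=d>0$, the last sum in~\eqref{eq:split} contributes at most
\begin{equation}
k\,\E\Bigl[\sum_{t\ge t^+}F(t)^p\Bigr]\le\frac{k^p}{1-e^{\Lambda(p)}}\le\frac{Ck^p}{\delta_k}.
\label{eq:high}
\end{equation}

\emph{Intermediate values.} Let $\hat\Pb$ have density $F(t)$ on events determined by time $t\ge t_0$. Under $\hat\Pb$, the steps after $t_0$ are iid and tilted. By Lem.~\ref{lem:walk}~ii), $\hat\E[t^+-t^-]\le(\ln b)/d+C$. For a near frame $J$, cover $J\cap[t^-,t^+)$ by consecutive intervals $[\nu,\nu+B)$, starting at $\max\{t^-,\min J\}$. Each starting point $\nu$ is a stopping time, and the event $\mathcal U=\{\nu\in J,\ \nu<t^+\}$ that its interval is needed is determined by time $\nu$. Therefore
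\begin{equation*}
\E\bigl[\Phi(F\one_{[\nu,\nu+B)});\mathcal U\bigr]=\E[\chi]\,\E[F(\nu);\mathcal U]=\E[\chi]\,\hat\Pb[\mathcal U].
\end{equation*}
At most $(t^+-t^-)/B+5$ intervals are needed in total. Let $\bar f$ be the sum of the first two terms in~\eqref{eq:split}. With Lem.~\ref{lem:phi}~iii) and $\ln b=\ell/2+\mathcal{O}(\ln\ell)$ we obtain
\begin{equation*}
\sum_{J\text{ near}}\E[\Phi(\bar f\one_J)]\le5k+k(HB+C)\Bigl(\frac{(\ln b)/d+C}{B}+5\Bigr)\le k\kappa\ell(1+C\delta_k).
\end{equation*}
By concavity,
\begin{equation}
\sum_{J\text{ near}}\E[\Phi(\bar f\one_J)^p]\le5^{1-p}\bigl(k\kappa\ell(1+C\delta_k)\bigr)^p.
\label{eq:mid}
\end{equation}
Finally, we add~\eqref{eq:far}, \eqref{eq:high}, and~\eqref{eq:mid}. The claim follows since $5^{1-p}\le1+C\delta_k$, $(\kappa\ell)^p\ge c\ell$, and $1/\delta_k\le\delta_k\ell$.
\end{proof}

\paragraph*{Lower bound for one stage}
For the converse, we keep only values of $F_i$ that are large enough not to collide with those of other servers, and small enough for their sum to concentrate.

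\begin{lemma}[Growth of $\Phi$]
\label{lem:low}
If $0<\Phi(f)<\infty$ and the servers are independent, then
\begin{equation*}
\E[\ln\Phi(\cT f)]\ge\ln\Phi(f)+\ln(k\kappa\ell)-C\delta_k.
\end{equation*}
\end{lemma}
\begin{proof}
By truncation and scaling, we may assume that $f$ is supported on some $[0,n]$ and that $\Phi(f)=1$. With $C_1$ from Lem.~\ref{lem:phi}, let
\begin{equation*}
z_-=\frac{ke^B}{\sqrt L},\qquad z_+=ke^{-(C_1+1)B},\qquad\omega=\ln\frac{z_+}{z_-}=\frac\ell2-(C_1+2)B.
\end{equation*}
Let $M=\lceil\ell/d\rceil$. Call $t$ marked for a server if it is one of the first $M$ times at which $z_-<F(t)\le z_+$. This event is determined by time $t$.

\emph{Weight of the marked times.} Let $\mathcal D_s$ be the event that $s$ is the smallest maximizer of $f(s')e^{R(s',n)}$ over $s'\in[0,n]$. Then $\sum_sf(s)\Pb_s[\mathcal D_s]=\Phi(f)=1$. On $\mathcal D_s$, we have $F(t)=f(s)e^{R(s,t)}$ for all $t\ge s$. Inserting the independent factor $e^{R(t+1,\max\{t,n\})}$, which has mean one, gives
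\begin{equation*}
\E[F(t);t\text{ marked}]\ge\sum_{s\le\min\{t,n\}}f(s)\,\Pb_s[\mathcal D_s,\ t\text{ marked}].
\end{equation*}
Let $N_s$ be the number of $t\ge s$ with $z_-<f(s)e^{R(s,t)}\le z_+$. By~\eqref{eq:supF}, $F$ exceeds $z_-$ before time $s$ with $\Pb_s$-probability at most $1/(c_0z_-)$. If it does not, and $\mathcal D_s$ occurs, then the number of marked times $t\ge s$ is $\min\{N_s,M\}\ge\omega/d-(\omega/d-N_s)^+$. We sum over $t$ and use Lem.~\ref{lem:walk}~iv) and $\sum_sf(s)\le1/c_0$ to obtain
\begin{equation}
\sum_t\E[F(t);t\text{ marked}]\ge\frac\omega d\Bigl(1-\frac1{c_0^2z_-}\Bigr)-C\sqrt\omega\ge\frac{\ell}{2d}(1-C\delta_k).
\label{eq:marked}
\end{equation}

\emph{Separated blocks.} Let $g=\lceil\ell^{1/3}\rceil$. Choose a residue class $\mathcal G$ modulo $B+2g$ that carries at least the fraction $1/(B+2g)$ of the sum in~\eqref{eq:marked}. For $t\in\mathcal G$ define
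\begin{equation*}
\chi_{i,t}=\Phi\bigl(e^{R_i(t+1,\cdot)}\one_{[t,t+B)}\bigr),
\qquad
\xi_{i,t}=F_i(t)\,\one\{t\text{ marked for }i\}\min\{\chi_{i,t},e^{C_1B}\}.
\end{equation*}
The variable $\chi_{i,t}$ is distributed as $\chi$ and is independent of the steps up to time $t$. The sums $\xi_i=\sum_{t\in\mathcal G}\xi_{i,t}$ are iid. By construction, \eqref{eq:marked}, and Lem.~\ref{lem:phi}~iii),
\begin{equation}
0\le\xi_i\le Mke^{-B},
\qquad
\bar\xi:=\E[\xi_i]\ge\frac{HB-1}{B+2g}\cdot\frac{\ell}{2d}(1-C\delta_k)\ge\kappa\ell(1-C\delta_k).
\label{eq:xi}
\end{equation}
Since $\cT f(t')\ge F_i(t)e^{R_i(t+1,t')}$ for $t'\ge t$, we have $\Phi(\one_{[t,t+B)}\cT f)\ge\max_i\xi_{i,t}$. The blocks $[t,t+B)$, $t\in\mathcal G$, have mutual distances greater than $2g$, and only finitely many $\xi_{i,t}$ are positive. Lem.~\ref{lem:phi}~ii) yields
\begin{equation}
\Phi(\cT f)\ge(1-C\zeta^g)\sum_{t\in\mathcal G}\max_i\xi_{i,t}\ge(1-C\zeta^g)\Bigl(\sum_{i=1}^k\xi_i-Z\Bigr),
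\label{eq:blocks}
\end{equation}
where $Z=\sum_i\sum_{t\in\mathcal G}\xi_{i,t}\one\{F_{i'}(t)>z_-\text{ for some }i'\ne i\}$.

\emph{Collisions and concentration.} As $f\le1$ and $\ln z_-\ge L/2$, Lem.~\ref{lem:walk}~iii) gives for every $t$ that
\begin{equation*}
\Pb[F(t)>z_-]\le\sum_s\frac{Cf(s)}{z_-\sqrt L}\le\frac{Ce^{-B}}{k}.
\end{equation*}
The servers are independent, so $\E[Z]\le Ce^{-B}k\bar\xi$. By~\eqref{eq:xi}, the variance of $\sum_i\xi_i$ is at most $Mk^2e^{-B}\bar\xi\le Ce^{-B}(k\bar\xi)^2$. By the inequalities of Markov and Chebyshev, there is an event $\mathcal B$ with $\Pb[\mathcal B]\le C\ell^2e^{-B}$ outside of which $Z\le k\bar\xi/\ell$ and $\sum_i\xi_i\ge k\bar\xi(1-1/\ell)$. Outside of $\mathcal B$, \eqref{eq:xi} and~\eqref{eq:blocks} give $\Phi(\cT f)\ge k\kappa\ell(1-C\delta_k)$.

\emph{The exceptional event.} Let $Y=(L-\ln\Phi(\cT f))^+$. From $\cT f\ge e^{-\gamma a}f$ we have $Y\le L+\gamma a$. From $\Phi(\cT f)\ge\sup\cT f$ and Lem.~\ref{lem:max} we have $\Pb[Y\ge y]\le\exp(-ce^y)$ for $0<y\le L$. Together, these give $\E[Y^2]\le C$. By the Cauchy--Schwarz inequality,
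\begin{equation*}
\E[\ln\Phi(\cT f)]\ge L+(1-\Pb[\mathcal B])\ln\bigl(\kappa\ell(1-C\delta_k)\bigr)-C\sqrt{\Pb[\mathcal B]}\ge\ln(k\kappa\ell)-C\delta_k.\qedhere
\end{equation*}
\end{proof}

\paragraph*{Concatenation of the stages}
Let $\Gamma=k\kappa\ell(1+C\delta_k)$ be the factor from Lem.~\ref{lem:up}. The stages are independent and $\Psi(f_0)=1$, so $\E[\Phi(f_j)^p]\le\E[\Psi(f_j)]\le\Gamma^{pj}$. In particular, $\Phi(f_j)$ is almost surely finite. We apply~\eqref{eq:supF} to each server of stage $h$ and use $\min\{1,x\}\le x^p$ to find
\begin{equation*}
\Pb[\sup f_h>z]\le\E\Bigl[\min\Bigl\{1,\frac{k\Phi(f_{h-1})}{c_0z}\Bigr\}\Bigr]\le\Bigl(\frac{k\Gamma^{h-1}}{c_0z}\Bigr)^p.
\end{equation*}
With $z=k\Gamma^{h-1}e^{\gamma x}/c_0$ and~\eqref{eq:Tinf}, this proves i). Independence between the servers of a stage was not used.

For ii), let $U=\gamma ha+\ln\Phi(f_{h-1})$. It is non-negative because $\Phi(f_j)\ge e^{-\gamma aj}$. Applying Lem.~\ref{lem:low} $h-1$ times gives
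\begin{equation}
\E[U]\ge\gamma ha+(h-1)\bigl(\ln(k\kappa\ell)-C\delta_k\bigr).
\label{eq:U}
\end{equation}
By~\eqref{eq:Tinf} and Lem.~\ref{lem:max}, $\Pb[\gamma T_\infty>U+x\mid f_{h-1}]\ge1-\exp(-cke^{-x})$ for $x\ge0$. Since $T_\infty\ge0$, integration of the tail yields
\begin{equation*}
\gamma\E[T_\infty]\ge(1-e^{-ck})\E[U]+\int_0^L\bigl(1-\exp(-cke^{-x})\bigr)\,\mathrm dx\ge(1-e^{-ck})\E[U]+L-C.
\end{equation*}
We insert~\eqref{eq:U}. Its right-hand side is at most $ChL$, so the factor $1-e^{-ck}$ costs at most $Ch\delta_k$. By monotone convergence, $\E[T_a(n)]\to\E[T_\infty]$, which proves ii).\hfill$\square$

\end{document}
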